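\documentclass[aps,pra,twocolumn,eqsecnum,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Local asymptotic normality for qubit states\\
from the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Gu\c{t}\u{a} and Kahn proved that $n$ identical qubits, rotated by an
unknown angle of order $1/\sqrt{n}$, can be converted by quantum channels
into a displaced thermal state of an oscillator and back, with vanishing
error in trace norm. We give a short proof of their theorem. It rests on
the fact that the swap of two oscillators is the sign of a Gaussian average
of the displacements $D(z)\otimes D(-z)$. Replacing the first displacement
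by a rotation of the spins yields an explicit unitary which implements both
channels. The only asymptotic computation is the second order Taylor
expansion behind the central limit theorem. The argument treats pure and
mixed states together and carries over to any finite dimension.
\end{abstract}

\maketitle

\section{Introduction}

Statistical questions about many identically prepared quantum systems
involve joint measurements on a very large Hilbert space, and can seldom be
answered exactly. Classical statistics handles large samples by means of
{\it local asymptotic normality}: near a fixed value of the parameter, the
sample is as informative as one Gaussian variable with unknown mean
\cite{vdV}. Building on work of Hayashi and Matsumoto \cite{HM},
Gu\c{t}\u{a} and Kahn \cite{GK} found a quantum version of this principle,
in which the two models are related by physical transformations.

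Let us state their result. Fix $\frac12<\mu\leq1$ and put
\[
\lambda:=2\mu-1,\qquad p:=\frac{1-\mu}{\mu},\qquad
\rho:=\begin{pmatrix}\mu&0\\0&1-\mu\end{pmatrix}.
\]
With $U({\bf v}):=\exp(i(v_x\sigma_x+v_y\sigma_y))$, the qubit model
consists of the states
\begin{equation}\label{eq.qubits}
\rho_n^{\bf u}:=
\left[U({\bf u}/\sqrt n)\,\rho\,U({\bf u}/\sqrt n)^*\right]^{\otimes n},
\qquad {\bf u}\in\mathbb R^2 .
\end{equation}
The limit model lives on the space $L^2(\mathbb R)$ of an oscillator with
annihilation operator $a$, number basis $|k\rangle$ and displacements
$D(z):=\exp(za^*-\bar za)$. With $\alpha_{\bf u}:=-u_y+iu_x$, its states are
\begin{equation}\label{eq.gaussian}
\begin{split}
\phi^{\bf 0}&:=(1-p)\sum_{k\geq0}p^k|k\rangle\langle k|,\\
\phi^{\bf u}&:=D(\sqrt\lambda\,\alpha_{\bf u})\,\phi^{\bf 0}\,
D(\sqrt\lambda\,\alpha_{\bf u})^* .
\end{split}
\end{equation}
Throughout, $0^0=1$ and $\mathcal T$ denotes the trace class.

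\begin{theorem}[Gu\c{t}\u{a} and Kahn]\label{th.main}
There are completely positive, trace preserving maps
\begin{align*}
T_n&:\mathcal T\big((\mathbb C^2)^{\otimes n}\big)\to
\mathcal T\big(L^2(\mathbb R)\big),\\
S_n&:\mathcal T\big(L^2(\mathbb R)\big)\to
\mathcal T\big((\mathbb C^2)^{\otimes n}\big)
\end{align*}
such that, for every bounded interval $I\subset\mathbb R$,
\begin{align}
\lim_{n\to\infty}\sup_{{\bf u}\in I^2}
\|T_n(\rho_n^{\bf u})-\phi^{\bf u}\|_1&=0,\label{eq.T}\\
\lim_{n\to\infty}\sup_{{\bf u}\in I^2}
\|S_n(\phi^{\bf u})-\rho_n^{\bf u}\|_1&=0.\label{eq.S}
\end{align}
\end{theorem}

In this paper we deduce Theorem \ref{th.main} from the quantum central
limit theorem and one Gaussian integral, both of which are proved below in
a few lines. Some comments will place the argument among earlier ones.

\vspace{2mm}\noindent
i) The proof in \cite{GK} splits the qubits into irreducible
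representations of $SU(2)$ and shows that the total spin concentrates. Each
typical block is then compared with the oscillator, first on coherent
vectors and afterwards on Gaussian mixtures of them. The method was
developed further to give rates and unknown eigenvalues \cite{GJK}, and
higher dimensions \cite{KG}. None of these steps is used here.

\vspace{2mm}\noindent
ii) Central limit arguments are known to give {\it weak} forms of local
asymptotic normality \cite{GJ,YFG}, which do not assert the existence of
channels in both directions. Passages from weak convergence to channels
have been found for pure states \cite{GKi} and for mixed states under
further assumptions \cite{GJ,GKG}. Our proof is such a passage for the
model \eqref{eq.qubits}.

\vspace{2mm}\noindent
iii) The closest work is that of Yamaguchi and Tajima
\cite[Appendix I]{YT}. For unitary models in any finite dimension, they
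construct an ``exchange unitary'' which turns the rotation of the systems
into a displacement of a Gaussian state, and obtain the error
$O(n^{-1/2+2\epsilon})$ for $\|{\bf u}\|\leq n^\epsilon$, $\epsilon<1/4$.
The plan of proving the theorem by an exchange is therefore not new. What
we believe to be new is the choice \eqref{eq.W} of the unitary. It is a
function of a bounded operator whose moments are given by the central limit
theorem. Consequently its action need only be computed in the limit, where
it is exactly the swap, and at finite $n$ there is no dynamics to solve,
no unbounded operator to control and no error bound to derive. This is the
simplification we claim; we have not compared it line by line with the
proof of the quantitative result of \cite{YT}. Like Theorem \ref{th.main}
itself, our argument gives no rate.

\vspace{2mm}
Section \ref{sec.picture} explains the idea. The complete proof occupies
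Sections \ref{sec.setup}, \ref{sec.T} and \ref{sec.S}. In Section
\ref{sec.d} we apply it to systems with more than two levels.

\section{The exchange picture}\label{sec.picture}

This section is motivation only.

The transverse components of the total spin fluctuate like the position and
momentum of an oscillator, and small rotations act on them like
displacements. If the spins really were an oscillator, we could place a
second one beside them and swap the two states. Keeping one system or the
other would give $T_n$ or $S_n$. Atomic memories for light are commonly
described in this way \cite{HSP}.

To imitate the swap $F$ with spins, we should express it through
displacements, as in the formal identity
$F=\pi^{-1}\int D(z)\otimes D(-z)\,d^2z$. (Approximating a swap from within
an algebra is a familiar device in operator algebras \cite{ER}.) This
integral does not converge absolutely, and with rotations in the first
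factor it has no reason to be unitary. A Gaussian weight cures the first
defect. If the weight is wide enough, it changes the sizes of the
eigenvalues $\pm1$ of $F$ but not their signs. Taking the sign then cures
the second defect: it gives a unitary for every $n$, and gives back $F$ in
the limit.

\section{An exchange unitary for qubit states}\label{sec.setup}

\subsection{Rotations and displacements}

Let $\sigma_-:=|\!\downarrow\rangle\langle\uparrow\!|$ and
$\sigma_+:=\sigma_-^*$. For $z\in\mathbb C$ define
\[
X(z):=\frac{z\sigma_--\bar z\sigma_+}{\sqrt\lambda},\qquad
D_n(z):=\left(e^{X(z)/\sqrt n}\right)^{\otimes n}.
\]
We let the index $n=\infty$ stand for an oscillator in place of the qubits,
so that $D_\infty:=D$ and $\rho_\infty^{\bf u}:=\phi^{\bf u}$. Since
$X(\sqrt\lambda\,\alpha_{\bf u})=i(u_x\sigma_x+u_y\sigma_y)$, we have for
all $n\leq\infty$
\[
\rho_n^{\bf u}=D_n(z)\rho_n^{\bf 0}D_n(z)^*,\qquad
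z=\sqrt\lambda\,\alpha_{\bf u},
\]
and $D_n(z)^*=D_n(-z)$. About the oscillator we need three textbook
formulas \cite{CG,Holevo}:
\begin{align}
D(z)&=e^{-|z|^2/2}e^{za^*}e^{-\bar za},\label{eq.normal}\\
D(z)D(w)&=e^{i\,\mathrm{Im}(z\bar w)}D(z+w),\label{eq.weyl}\\
\Tr[\phi^{\bf 0}D(z)]&=e^{-|z|^2/(2\lambda)}.\label{eq.char}
\end{align}
In the last one we have used $(1-p)/(1+p)=\lambda$.

\subsection{Definition of the unitary}

Let $\gamma(dz):=(2\pi)^{-1}e^{-|z|^2/2}d^2z$ be the standard Gaussian
distribution on the plane. For $n\leq\infty$ define
\begin{equation}\label{eq.W}
\begin{split}
H_n&:=\int D_n(z)\otimes D(-z)\,\gamma(dz),\\
W_n&:=\sgn(H_n),
\end{split}
\end{equation}
where the integral is taken in the strong sense and $\sgn(0):=1$. The
operator $H_n$ is an average of unitaries, so $\|H_n\|\leq1$, and it is
self-adjoint because $\gamma$ is even. Hence $W_n$ is a self-adjoint
unitary.

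This unitary preserves the reference state
$\omega_n:=\rho_n^{\bf 0}\otimes\phi^{\bf 0}$. Indeed, for finite $n$ let
$N$ be the number of down spins plus $a^*a$. Conjugation by $e^{i\theta N}$
replaces $z$ by $e^{i\theta}z$ in both factors of the integrand, which
leaves the integral unchanged. Thus $H_n$ commutes with every bounded
function of $N$, in particular with $\omega_n=\mu^n(1-p)p^N$. It follows
that
\begin{equation}\label{eq.invariance}
W_n\omega_nW_n=\omega_n .
\end{equation}

\section{Construction of the direct channel $T_n$}\label{sec.T}

The channel adjoins a thermal oscillator, applies $W_n$ and discards the
qubits:
\[
T_n(\tau):=\Tr_{\rm qubits}
\left[W_n(\tau\otimes\phi^{\bf 0})W_n\right].
\]
A partial trace does not increase the trace norm, so
$\|T_n(\rho_n^{\bf u})-\phi^{\bf u}\|_1\leq\Delta_n({\bf u})$, where
\[
\Delta_n({\bf u}):=
\left\|W_n(\rho_n^{\bf u}\otimes\phi^{\bf 0})W_n
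-\rho_n^{\bf 0}\otimes\phi^{\bf u}\right\|_1 .
\]
Therefore \eqref{eq.T} is a consequence of the next statement.

\begin{proposition}\label{prop.exchange}
As $n\to\infty$, $\Delta_n({\bf u})\to0$ uniformly on bounded subsets of
$\mathbb R^2$.
\end{proposition}

The proof has two ingredients. The first is the usual quantum central limit
theorem \cite{GVV,OP}.

\begin{lemma}\label{lem.clt}
For every $r$, uniformly for $z_1,\dots,z_r$ in bounded sets,
\[
\Tr[\rho_n^{\bf 0}D_n(z_1)\cdots D_n(z_r)]\to
\Tr[\phi^{\bf 0}D(z_1)\cdots D(z_r)].
\]
The limit is continuous in $z_1,\dots,z_r$.
\end{lemma}

\noindent{\it Proof.}
By \eqref{eq.weyl} and \eqref{eq.char} the right side is $e^Q$, with
\[
Q:=-\frac1{2\lambda}\Big|\sum_jz_j\Big|^2
+i\sum_{j<k}\mathrm{Im}(z_j\bar z_k).
\]
For one qubit we have $\Tr[\rho X(z)]=0$ and
\begin{equation}\label{eq.cov}
\begin{split}
\Tr[\rho X(z)X(w)]
&=-\lambda^{-1}\big(\mu\bar zw+(1-\mu)z\bar w\big)\\
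&=-\lambda^{-1}\mathrm{Re}(z\bar w)+i\,\mathrm{Im}(z\bar w).
\end{split}
\end{equation}
Expanding the exponentials to second order thus gives
\[
\Tr\big[\rho\,e^{X(z_1)/\sqrt n}\cdots e^{X(z_r)/\sqrt n}\big]
=1+\frac Qn+O(n^{-3/2}),
\]
uniformly on bounded sets. The left side in the lemma is the $n$-th power
of this number. \eop

The second ingredient identifies $W_\infty$. It combines a Gaussian
integral of Cahill and Glauber \cite{CG} with the well known description of
the swap as the parity of the difference mode (see e.g.\ \cite{DPSZ}).

\begin{lemma}\label{lem.swap}
The operator $H_\infty$ has trivial kernel, and its sign is the swap
$F:\psi\otimes\chi\mapsto\chi\otimes\psi$.
\end{lemma}

\noindent{\it Proof.}
Let $|k,m\rangle$ be the number basis of the two modes
\[
b:=\frac{a\otimes{\bf 1}-{\bf 1}\otimes a}{\sqrt2},\qquad
c:=\frac{a\otimes{\bf 1}+{\bf 1}\otimes a}{\sqrt2}.
\]
The swap fixes the vacuum and $c$, and sends $b$ to $-b$. Hence
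$F|k,m\rangle=(-1)^k|k,m\rangle$. By \eqref{eq.normal},
\[
D(z)\otimes D(-z)=e^{-|z|^2}e^{\sqrt2zb^*}e^{-\sqrt2\bar zb},
\]
and between two basis vectors both exponential series terminate. Integrate
term by term, using
\[
\int e^{-|z|^2}z^j\bar z^{\,l}\,\gamma(dz)
=\delta_{jl}\,\frac{l!}3\Big(\frac23\Big)^l
\]
and $b^{*l}b^l|k,m\rangle=l!\binom kl|k,m\rangle$. We find that $H_\infty$
is diagonal in this basis, with eigenvalues
\[
\frac13\sum_{l=0}^k\binom kl\Big(-\frac43\Big)^l
=\frac13\Big(-\frac13\Big)^k .
\]
These are nonzero and have sign $(-1)^k$. \eop

\noindent{\it Proof of Proposition \ref{prop.exchange}.}
By compactness it suffices to show that $\Delta_n({\bf u}_n)\to0$ for every
convergent sequence ${\bf u}_n\to{\bf u}_\infty$. For $n\leq\infty$ put
$z_n:=\sqrt\lambda\,\alpha_{{\bf u}_n}$ and
\[
A_n:=D_n(z_n)\otimes{\bf 1},\qquad B_n:={\bf 1}\otimes D(z_n),
\]
and for bounded $Y$ write
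\[
\|Y\|_{\omega_n}:=\|Y\omega_n^{1/2}\|_2=\Tr[\omega_nY^*Y]^{1/2}.
\]

Operators $x,y$ of unit Hilbert--Schmidt norm satisfy
$\|xx^*-yy^*\|_1\leq2\|x-y\|_2$, because
$xx^*-yy^*=(x-y)x^*+y(x-y)^*$. Take $x=W_nA_n\omega_n^{1/2}$ and
$y=B_nW_n\omega_n^{1/2}$. By \eqref{eq.invariance} we have
$yy^*=\rho_n^{\bf 0}\otimes\phi^{{\bf u}_n}$, so
\[
\Delta_n({\bf u}_n)\leq2\,\|W_nA_n-B_nW_n\|_{\omega_n}.
\]
Now fix $\delta>0$ and let $f(t):=\tanh(t/\delta)$. The function
$g:=|\sgn-f|=1-|f|$ is continuous as well. Writing
$W_n=f(H_n)+(\sgn-f)(H_n)$, we get from the triangle inequality
\begin{multline}\label{eq.three}
\tfrac12\Delta_n({\bf u}_n)\leq
\|f(H_n)A_n-B_nf(H_n)\|_{\omega_n}\\
+\|g(H_n)A_n\|_{\omega_n}+\|g(H_n)\|_{\omega_n}.
\end{multline}

We claim that the right side converges to its value at $n=\infty$. Let
$Y_n$ be a fixed word in the letters $A_n,A_n^*,B_n,B_n^*,H_n$. Inserting
\eqref{eq.W} for each letter $H_n$ expresses $\Tr[\omega_nY_n]$ as an
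integral, against a power of $\gamma$, of a product of the form
\[
\Tr[\rho_n^{\bf 0}D_n(\cdot)\cdots D_n(\cdot)]\;
\Tr[\phi^{\bf 0}D(\cdot)\cdots D(\cdot)].
\]
Up to sign, each argument is $z_n$ or an integration variable. The product
has modulus at most one, so Lemma \ref{lem.clt} and dominated convergence
give $\Tr[\omega_nY_n]\to\Tr[\omega_\infty Y_\infty]$. This proves the
claim with polynomials in place of $f$ and $g$. Since $\|H_n\|\leq1$ for
all $n\leq\infty$, uniform approximation on $[-1,1]$ proves it for $f$ and
$g$ themselves.

Thus $\limsup_n\frac12\Delta_n({\bf u}_n)$ is at most the right side of
\eqref{eq.three} at $n=\infty$. Let $\delta\to0$. By Lemma \ref{lem.swap}
the contractions $f(H_\infty)$ and $g(H_\infty)$ tend strongly to $F$ and
$0$. After multiplication on the right by a fixed Hilbert--Schmidt
operator, they converge in Hilbert--Schmidt norm. Our bound therefore tends
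to $\|FA_\infty-B_\infty F\|_{\omega_\infty}$, which is zero because $F$ is
the swap. \eop

\section{Construction of the reverse channel $S_n$}\label{sec.S}

This time we adjoin unrotated qubits, apply the same unitary and discard
the oscillator:
\[
S_n(\tau):=\Tr_{\rm osc}\left[W_n(\rho_n^{\bf 0}\otimes\tau)W_n\right].
\]
As $W_n$ is unitary and $W_n^2={\bf 1}$,
\begin{align*}
\|S_n(\phi^{\bf u})-\rho_n^{\bf u}\|_1
&\leq\|W_n(\rho_n^{\bf 0}\otimes\phi^{\bf u})W_n
-\rho_n^{\bf u}\otimes\phi^{\bf 0}\|_1\\
&=\Delta_n({\bf u}).
\end{align*}
Proposition \ref{prop.exchange} now gives \eqref{eq.S}. Both channels
depend on $n$ and $\mu$ only, and not on ${\bf u}$ or $I$. The proof of
Theorem \ref{th.main} is complete. \eop

\section{Application to $d$-level systems}\label{sec.d}

The same proof handles rotations of any finite dimensional state, whatever
its rank and multiplicities. Such models were treated, with rates, in
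\cite{YT}.

Let $\rho=\sum_{j=1}^d\mu_j|j\rangle\langle j|$ be a state other than
${\bf 1}/d$, and let $E$ be the set of pairs $(j,k)$ with $\mu_j>\mu_k$.
To each pair attach an oscillator $a_{jk}$ in the thermal state with
$p=\mu_k/\mu_j$, and let $\Phi$ be the product of these states. For
$z\in\mathbb C^E$ put
\[
X(z):=\sum_{(j,k)\in E}
\frac{z_{jk}|k\rangle\langle j|-\bar z_{jk}|j\rangle\langle k|}
{\sqrt{\mu_j-\mu_k}},
\]
and let $D_n(z):=(e^{X(z)/\sqrt n})^{\otimes n}$ and
$D(z):=\bigotimes_ED(z_{jk})$.

\begin{theorem}
There are channels converting $D_n(z)\rho^{\otimes n}D_n(z)^*$ into
$D(z)\Phi D(z)^*$ and back, with trace norm errors that tend to zero
uniformly on bounded subsets of $\mathbb C^E$.
\end{theorem}

\noindent{\it Proof.}
Define $H_n$ and $W_n$ by \eqref{eq.W} with the measure
$\gamma^{\otimes E}$, and let $\omega_n:=\rho^{\otimes n}\otimes\Phi$. We
only have to check the two lemmas and \eqref{eq.invariance}.

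Again $\Tr[\rho X(z)]=0$, while $\Tr[\rho X(z)X(w)]$ is the sum over $E$ of
the last expression in \eqref{eq.cov}, with
$\lambda=(\mu_j-\mu_k)/(\mu_j+\mu_k)$. This gives Lemma \ref{lem.clt}. The
new $H_\infty$ is a tensor power of the old one, which gives Lemma
\ref{lem.swap}. Finally, let $N_l$ count the systems in level $l$ and set
\[
M_l:=N_l+\sum_{j:(j,l)\in E}a_{jl}^*a_{jl}
-\sum_{k:(l,k)\in E}a_{lk}^*a_{lk}.
\]
Conjugation by $e^{i\theta M_l}$ multiplies $z_{jk}$ by
$e^{i\theta(\delta_{kl}-\delta_{jl})}$ in both factors of the integrand, so
it fixes $H_n$. The state $\omega_n$ is a constant times
$\prod_l\mu_l^{M_l}$, where $M_l\geq0$ whenever $\mu_l=0$. Hence it commutes
with $H_n$, and \eqref{eq.invariance} holds. \eop

\end{document}
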